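\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bi}{\mathbf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Search-Free Homogeneous Models:\\ Sharp Size Bounds for the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
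Homogeneous second-order methods compute the leftmost eigenpair of an aggregated matrix of order $n+1$, and they search over a scalar in that matrix to solve a trust-region subproblem. We ask whether a larger aggregated matrix can make the search unnecessary. We allow every symmetric matrix that is affine in the Hessian, with arbitrary dependence on the gradient. There are explicit thresholds $\gamma_0=0$, $\gamma_1=1/2$, $\gamma_2\approx0.705$, $\gamma_3\approx0.804,\dots$ with the following property. For $\gamma_{k-1}<\gamma\le\gamma_k$, the smallest matrix whose leftmost eigenvalue always certifies a fraction $\gamma$ of the optimal trust-region decrease has order $\Theta(n^k)$. Thus the ordinary homogeneous model is optimal among all models of order $o(n^2)$, and relative error $\eta$ costs order $n^{(\pi+o(1))/\sqrt\eta}$. An explicit hierarchy attains each threshold with asymptotically the smallest order, including the leading constant. A lower bound $n^{\Omega(1/\sqrt\eta)}$ also holds for convex subproblems, for definite generalized eigenvalue problems, and for cubic regularization.
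\end{abstract}

\tableofcontents

\section{Introduction}

Second-order methods for $\min_x f(x)$ spend most of their effort on a local model built from the gradient $g\in\R^n$ and the Hessian $H$. The standard example is the trust-region subproblem (TRS) \cite{MS83},
\begin{equation}\label{eq.trs}
\tau(H,g):=-\min_{\|d\|\le1}q(d),\qquad q(d):=d^THd+2g^Td.
\end{equation}
The number $\tau\ge0$ is twice the optimal model decrease. Other radii reduce to \eqref{eq.trs} by scaling.

Zhang et al.~\cite{Zhang22} and He et al.~\cite{He23} proposed to base second-order methods on symmetric eigenvalue computations. Their subproblem is
\begin{equation}\label{eq.ghm}
\theta(F):=-\min_{\|z\|\le1}z^*Fz=\max\{0,-\lambda_1(F)\},\qquad
F=\begin{bmatrix}H&\phi\\ \phi^T&\delta\end{bmatrix}.
\end{equation}
The \emph{ordinary homogeneous model} (OHM) takes $\phi=g$ and a fixed $\delta$. The \emph{generalized homogeneous model} (GHM) of \cite{He23} treats $\phi$ and $\delta$ as controls. It is shown there that a bisection over $\delta$ recovers the TRS from $O(\log(1/\epsilon))$ GHMs, and a similar bisection handles the cubic model.

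The bisection is an inner loop around the eigenvalue solver. Nothing requires the aggregated matrix to have order $n+1$: one could add several borders, several copies of $H$, and couplings between them. This suggests the following question.
\begin{quote}
\emph{Can the search be built into a larger symmetric matrix, so that a single leftmost eigenvalue gives the value of the TRS to a prescribed relative accuracy? How large must that matrix be?}
\end{quote}
Since the search is over one scalar, one might expect order $C(\eta)\,n$ to suffice for relative error $\eta$. We show that every fixed improvement over the OHM already requires order $\Omega(n^2)$, and we find the exact exponent of $n$ for every accuracy.

\paragraph{Connections to prior works}
The bordered matrix with $\delta=0$ is known in computational chemistry as the augmented Hessian \cite{BASS85}. Methods that solve the TRS through a sequence of symmetric eigenvalue problems include \cite{RW97,RSS01,HK16}. A single eigenvalue problem of order about $2n$ gives the multiplier of the TRS \cite{GGM89,AINT17} or of the cubic subproblem \cite{Lieder20}. Those problems are nonsymmetric or indefinite, and so lack the variational form \eqref{eq.ghm}.

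Hierarchies of single eigenvalue problems have been developed for polynomial optimization \cite{Las11,dKL22,LJ23,BL24,MC25}. On the sphere, the known additive errors at level $k$ include $O(1/k)$ \cite{LJ23} and $\Theta(1/k^2)$ \cite{dKL22}, with constants that may depend on the dimension and the data. These works study particular constructions. Our upper bound is a relative error that depends on neither, and our lower bounds apply to all constructions.

Geometrically, the question concerns approximation by spectrahedra without auxiliary variables. Exact representations can be ruled out by the criteria of \cite{RG95,HV07}, which give no size bound for approximations. Size bounds for exact descriptions of the Euclidean ball appear in \cite{Kum16,LS26}. The closest lower bound we know is that of Raghavendra et al.~\cite{RRSW19}. They show by counting that some hyperbolicity cones need exponentially large spectrahedra when the error is exponentially small. Here the set is explicit, the error is a constant, and the bounds match.

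We borrow three tools from operator theory: spectral factorization \cite{RR85}, the Drury--Arveson shift \cite{Dru78,Arv98}, and the dilation of a contraction to a shift \cite{NF70}.

\paragraph{Contributions}
Let $N(n,\gamma)$ be the least order of a model whose eigenvalue always lies between $\gamma\tau$ and $\tau$ (Definition~\ref{def.model}). In Section~\ref{sec.upper} we construct models of order $\binom{n+k}{k}$ with an explicit ratio $\gamma_k$. The first of them is the OHM with $\delta=0$. In Section~\ref{sec.lower} we prove our main result (Theorem~\ref{thm.main}): for each fixed $k\ge1$,
\[
N(n,\gamma)=\Theta(n^k)\quad\text{if }\gamma_{k-1}<\gamma\le\gamma_k,
\qquad N(n,\gamma_k)=(1+o(1))\frac{n^k}{k!}.
\]
Section~\ref{sec.ext} gives lower bounds under weaker requirements on the model. Table~\ref{tab} compares these sizes with the cost of a search.

\begin{table}[h]
\centering\small
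\caption{One large eigenvalue problem versus a search over GHMs. In the fourth row, $n\to\infty$ first and then $\eta\to0$.}\label{tab}
\begin{tabular}{lll}
\toprule
Ratio & Least order of one eigenvalue problem & Adaptive GHMs that suffice\\
\midrule
$\gamma_1=1/2$ & $(1+o(1))\,n$ & $1$\\
$\gamma_2\approx0.705$ & $(1+o(1))\,n^2/2$ & $2$\\
$\gamma_3\approx0.804$ & $(1+o(1))\,n^3/6$ & $3$\\
$1-\eta$ & $n^{(\pi+o(1))/\sqrt\eta}$ & $\lceil\log_2(1/\eta)\rceil$\\
$1-n^{-2}$ & $2^{\Theta(n)}$ & $\lceil2\log_2n\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations}
Throughout, $n\ge2$ and $H$ is real symmetric. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the conjugate transpose, and $\ip xy=x^*y$. The least and greatest eigenvalues are $\lambda_1$ and $\lambda_{\max}$. Coordinate vectors are denoted by $e_i$, and $a_+=\max\{a,0\}$. A \emph{contraction} is a square matrix $A$ with $\|A\|\le1$.

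\section{Search-Free Homogeneous Models}\label{sec.model}

\begin{definition}\label{def.model}
A \emph{search-free model of order $N$} assigns to each $(H,g)$ a Hermitian $N\times N$ matrix $F(H,g)$ that is affine in $H$ for each fixed $g$. It has \emph{ratio} $\gamma\in(0,1]$ if
\begin{equation}\label{eq.ratio}
\gamma\,\tau(H,g)\le\theta(F(H,g))\le\tau(H,g)\qquad\text{for all }H,g.
\end{equation}
We write $N(n,\gamma)$ for the least order of such a model, and $N(n,\gamma)=\infty$ if there is none.
\end{definition}

No regularity in $g$ and no symmetry under rotations is assumed. The definition includes all GHMs whose controls are functions of $g$, as well as their direct sums and Kronecker sums. Overestimates are also covered: if $a\tau\le\theta(F)\le b\tau$, then $F/b$ has ratio $a/b$. Some restriction on the dependence on $H$ is needed, since otherwise the $1\times1$ matrix $[-\tau]$ would qualify.

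\subsection{Motivation: what a search achieves}

As a benchmark, we record a form of the parametric eigenvalue approach \cite{RW97,He23} whose guarantee does not depend on the data. For $\alpha\in(0,1)$, let $F_\alpha$ be $(1-\alpha)^{-1}$ times the GHM with $\delta=0$ and $\phi=\sqrt{(1-\alpha)/\alpha}\,g$.

\begin{proposition}\label{prop.search}
We have $\theta(F_\alpha)\ge\tau$ for every $\alpha$. A bisection that solves $\mathcal T$ GHMs finds an $\alpha$ with $(1-2^{-\mathcal T})\,\theta(F_\alpha)\le\tau$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app.basic}.

\subsection{Basic results}

The thresholds come from a small tridiagonal matrix. For $k\ge0$, let $S$ be the shift on $\R^{k+1}$ given by $Se_0=0$ and $Se_j=e_{j-1}$ for $1\le j\le k$. Define
\begin{equation}\label{eq.gamma}
\Lambda_k(h):=\lambda_{\max}(S+S^T-hS^TS),\qquad
\gamma_k:=\min_{0\le h\le1}\frac{\Lambda_k(h)}{2-h}.
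\end{equation}
In particular $\gamma_0=0$. For a square matrix $A$ and a unit vector $\xi$, put
\[
J_h(A,\xi):=2\re\ip{\xi}{A\xi}-h\|A\xi\|^2.
\]
The next lemma says that a contraction can outperform $S$ only if its $(k+1)$-st power is large. For $h=0$ and $A^{k+1}=0$, part (a) is the inequality of Haagerup and de la Harpe \cite{HH92}.

\begin{lemma}[Extremality of the shift]\label{lem.shift}
Let $A$ be a contraction, $\xi$ a unit vector, $h\ge0$ and $k\ge0$.
\begin{enumerate}[(a)]
\item $J_h(A,\xi)\le\Lambda_k(h)+2\|A^{k+1}\|$.
\item Fix $k\ge1$ and $h$. Along any sequence of such pairs $(A,\xi)$, of arbitrary dimensions, with $J_h(A,\xi)\ge\Lambda_k(h)$ and $\|A^{k+1}\|\to0$, we have $\|A^k\|\to1$.
\item If $m\ge1$ and $J_0(A,\xi)\ge2-1/(4m^2)$, then $\|A^m\|\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[The thresholds]\label{lem.gamma}
Let $k\ge1$.
\begin{enumerate}[(a)]
\item For $a\in\R$, $b\ge0$ and $s\in[0,1]$, we have
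$\lambda_{\max}\big(b(S+S^T)-aS^TS\big)\ge\gamma_k(2bs-as^2)$.
\item $\displaystyle\frac1{\gamma_k}=1+\max_{0<\omega\le\pi/(k+2)}(2-2\cos\omega)\frac{\sin((k+1)\omega)}{\sin(k\omega)}$.
\item $\gamma_{k-1}<\gamma_k$, $\;1-\gamma_k\le\pi^2/(k+2)^2$, and $k^2(1-\gamma_k)\to\pi^2$ as $k\to\infty$.
\end{enumerate}
\end{lemma}

Part (b) gives $\gamma_1=1/2$, $\gamma_2\approx0.705$ and $\gamma_3\approx0.804$.

\section{A Hierarchy of Homogeneous Models}\label{sec.upper}

The coordinates of the OHM correspond to the monomials $1,d_1,\dots,d_n$. At level $k\ge1$ we use all monomials of degree at most $k$. Take an orthonormal basis $e_\nu$ indexed by $\nu\in\mathbb Z_{\ge0}^n$ with $|\nu|:=\sum_i\nu_i\le k$. Define
\[
S_ie_\nu=\sqrt{\nu_i/|\nu|}\;e_{\nu-e_i}\quad\text{if }\nu_i>0,\qquad S_ie_\nu=0\quad\text{otherwise}.
\]
These are the truncated backward Drury--Arveson shifts \cite{Dru78,Arv98}. They satisfy $\sum_iS_i^TS_i=I-e_0e_0^T$. The level-$k$ model is the real symmetric matrix
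\begin{equation}\label{eq.level}
F^{(k)}(H,g):=\sum_{i,j}H_{ij}S_i^TS_j+\sum_ig_i(S_i+S_i^T)
\end{equation}
of order $\binom{n+k}k$. For $k=1$ it is the OHM with $\delta=0$.

We first show that any unit vector, and so any inexact eigenvector, yields a feasible step. The rounding is of the kind used in \cite{SZ03}.

\begin{lemma}[Recovering a step]\label{lem.round}
From any real unit vector $z$ one can construct $d$ with $\|d\|\le1$ and $q(d)\le z^TF^{(k)}z$.
\end{lemma}
\begin{proof}
Define $x,b_\nu\in\R^n$ by $x_i=z^TS_iz$ and $(b_\nu)_i=(S_iz-x_iz)_\nu$. Then $\ip{S_iz}{S_jz}=x_ix_j+\sum_\nu(b_\nu)_i(b_\nu)_j$, so
\[
z^TF^{(k)}z=q(x)+\sum_\nu b_\nu^THb_\nu,\qquad r:=\sum_\nu\|b_\nu\|^2\le1-\|x\|^2.
\]
If $r=0$, take $d=x$. Otherwise let $u$ minimize $u^THu$ among the normalized nonzero $b_\nu$, so that $r\,u^THu\le\sum_\nu b_\nu^THb_\nu$. Let $s_-<0<s_+$ be the roots of $s^2+2(x^Tu)s-r$. Both points $x+s_\pm u$ have squared norm $\|x\|^2+r\le1$. The distribution on $\{s_-,s_+\}$ with mean zero has variance $-s_-s_+=r$. Under it, $\E\,q(x+su)=q(x)+r\,u^THu\le z^TF^{(k)}z$. Take the better of the two points.
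\end{proof}

\begin{theorem}\label{thm.upper}
The model $F^{(k)}$ has ratio $\gamma_k$. If $\tau>0$, any leftmost eigenvector yields a feasible step with $q(d)\le-\gamma_k\tau$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem.round} gives $\theta(F^{(k)})\le\tau$. For the other inequality, write a minimizer of \eqref{eq.trs} as $sw$ with $\|w\|=1$, $s\in[0,1]$ and $b:=-g^Tw\ge0$. With $a=w^THw$ we have $\tau=2bs-as^2$. By the multinomial theorem, the vectors
\[
u_j=\sum_{|\nu|=j}\sqrt{j!/\nu!}\;w^\nu e_\nu,\qquad 0\le j\le k,
\]
are orthonormal. They satisfy $S_iu_0=0$ and $S_iu_j=w_iu_{j-1}$. Hence the compression of $-F^{(k)}$ to their span is $b(S+S^T)-aS^TS$. Lemma~\ref{lem.gamma}(a) gives $\lambda_1(F^{(k)})\le-\gamma_k\tau$. The step comes from Lemma~\ref{lem.round}.
\end{proof}

The guarantee holds for indefinite $H$ and in the hard case of the TRS.

\section{Optimality of the Hierarchy}\label{sec.lower}

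The lower bounds use the model at one nonzero gradient only. After a rotation and a scaling we may take $g=-e_1$, and we write
\[
F(H,-e_1)=F_0+\Phi(H)\qquad\text{with $\Phi$ linear}.
\]
We show that every model contains matrices $A_1,\dots,A_n$ that play the role of $S_1,\dots,S_n$. If the model is accurate, then for each direction $w$ the map $\xi\mapsto(A_1\xi,\dots,A_n\xi)$ sends some unit vector $\xi_w$ close to $w\otimes\xi_w$. Iterating it produces several copies of $w$, which is impossible in small dimension. The obstruction is similar to the one that limits quantum cloning \cite{Wer98}.

\subsection{The structure of an arbitrary model}

We use the matrix Fej\'er--Riesz theorem on the line \cite[Chapter~6]{RR85}:
\begin{quote}
\emph{Let $P$ be a polynomial of degree at most $2r$ with Hermitian $N\times N$ coefficients, and suppose $P(y)\succeq0$ for all real $y$. Then $P(y)=G(y)^*G(y)$ for all real $y$, where $G$ is a polynomial of degree at most $r$ with complex $N\times N$ coefficients.}
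\end{quote}
The analogous statement in several variables is false. We therefore treat one coordinate at a time and glue the factors along $e_1$.

\begin{lemma}[Factorization]\label{lem.factor}
Suppose that
\begin{equation}\label{eq.hyp}
\Phi(P)\succeq0\ \text{ for all }P\succeq0,\qquad
F_0+h\,\Phi(e_1e_1^T)+h^{-1}I\succeq0\ \text{ for all }h>0.
\end{equation}
Then there are $A_1,\dots,A_n\in\mathbb C^{N\times N}$ such that $F_0\succeq-(A_1+A_1^*)$ and
\begin{equation}\label{eq.factor}
\Phi\big((e_i-ye_1)(e_i-ye_1)^T\big)=(A_i-yA_1)^*(A_i-yA_1)\qquad(1\le i\le n,\ y\in\R).
\end{equation}
In particular, $\Phi(I)=\sum_iA_i^*A_i$.
\end{lemma}
\begin{proof}
The polynomial $I+y^2F_0+y^4\Phi(e_1e_1^T)$ is positive semidefinite on $\R$. Let $G_0+yG_1+y^2G_2$ be a factor. Since $G_0^*G_0=I$, we may multiply on the left by $G_0^*$ and assume $G_0=I$. Comparing coefficients gives $\Phi(e_1e_1^T)=G_2^*G_2$ and $F_0=G_2+G_2^*+G_1^*G_1$. Set $A_1=-G_2$. This proves the bound on $F_0$ and the case $i=1$.

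For $i\ge2$, factor the left side of \eqref{eq.factor} as $(U_i-yV_i)^*(U_i-yV_i)$. Then $V_i^*V_i=A_1^*A_1$, so $W_iV_i=A_1$ for some unitary $W_i$. Set $A_i=W_iU_i$.
\end{proof}

For $w\in\R^n$ write $A(w)=\sum_iw_iA_i$. If $w_1>0$, define the arrowhead matrix
\[
L_w:=\sum_{i=2}^n\Big(e_i-\frac{w_i}{w_1}e_1\Big)\Big(e_i-\frac{w_i}{w_1}e_1\Big)^T.
\]
It is positive semidefinite and $L_ww=0$. Moreover, \eqref{eq.factor} determines $\Phi(L_w)$.

\begin{lemma}[Testing a direction]\label{lem.test}
Assume \eqref{eq.hyp}. Let $w$ be a unit vector with $w_1>0$, and let $h\ge0$ and $\beta\in\R$. If
\[
\lambda_1\big(F_0+\Phi(hw_1I+ML_w)\big)\le-\beta w_1\qquad\text{for all }M>0,
\]
then $J_h(A(w),\xi)\ge\beta$ for some unit vector $\xi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.factor}, for each $M$ there is a unit vector $\xi_M$ with
\[
2\re\ip{\xi_M}{A_1\xi_M}-hw_1\sum_i\|A_i\xi_M\|^2
\ge\beta w_1+M\sum_i\Big\|\Big(A_i-\frac{w_i}{w_1}A_1\Big)\xi_M\Big\|^2 .
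\]
The left side is bounded. So a limit point $\xi$ as $M\to\infty$ satisfies $A_i\xi=w_i\zeta$ for all $i$, where $\zeta=A_1\xi/w_1$. It follows that $A(w)\xi=\zeta$ and $\sum_i\|A_i\xi\|^2=\|\zeta\|^2$. Drop the last sum, pass to the limit, and divide by $w_1$.
\end{proof}

\begin{corollary}\label{cor.structure}
Suppose a model of order $N$ has ratio $\gamma$. Then there are $A_1,\dots,A_n\in\mathbb C^{N\times N}$ with $\sum_iA_i^*A_i\preceq I$ such that
\[
\max_{\|\xi\|=1}J_h(A(w),\xi)\ge\gamma(2-h)
\]
for all $h\in[0,1]$ and all unit $w$ with $w_1>0$.
\end{corollary}
\begin{proof}
By \eqref{eq.ratio}, $F_0+\Phi(H)\succeq-\tau(H,-e_1)I$ for all $H$. For $P\succeq0$ and $s,h>0$,
\[
\tau(sP,-e_1)\le2,\qquad \tau(he_1e_1^T,-e_1)\le1/h,\qquad \tau(-sI,-e_1)=s+2.
\]
As $s\to\infty$, the first two relations give \eqref{eq.hyp} and the third gives $\Phi(I)\preceq I$. For $h\in[0,1]$, the point $d=w$ shows that $\tau(hw_1I+ML_w,-e_1)\ge(2-h)w_1>0$. Hence Lemma~\ref{lem.test} applies with $\beta=\gamma(2-h)$.
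\end{proof}

\subsection{Dimension analysis}

We next show that powers of $A(w)$ are small on average when $N$ is small. For a word $\bi=(i_1,\dots,i_m)$ with letters in $\{1,\dots,n\}$, let $O(\bi)$ be the set of letters that occur an odd number of times.

\begin{lemma}[Decay of powers]\label{lem.count}
Let $A_1,\dots,A_n\in\mathbb C^{N\times N}$ satisfy $\sum_iA_i^*A_i\preceq I$. Then $A(w)$ is a contraction for every unit $w$, and the following hold for $m\ge1$.
\begin{enumerate}[(a)]
\item Fix a unit vector $u$, and let $w_i=\sigma_iu_i$ with independent uniform signs $\sigma_i$. Let $\bi$ have $m$ independent letters with probabilities $u_1^2,\dots,u_n^2$. For every set $\mathcal G$ of words,
\[
\E\|A(w)^m\|\le\sqrt{\Prob(\bi\notin\mathcal G)}+\sqrt{N\max_U\Prob(\bi\in\mathcal G,\ O(\bi)=U)}.
\]
\item If $w$ is uniform on the unit sphere, then $\E\|A(w)^m\|^2\le N\binom{n+m}{m}^{-1/8}$.
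\end{enumerate}
\end{lemma}
\begin{proof}
Write $A_\bi=A_{i_1}\cdots A_{i_m}$ and $w_\bi=w_{i_1}\cdots w_{i_m}$, so that $A(w)^m=\sum_\bi w_\bi A_\bi$. By induction $\sum_\bi A_\bi^*A_\bi\preceq I$. Taking traces and using Cauchy--Schwarz gives
\begin{equation}\label{eq.words}
\sum_\bi\|A_\bi\|_F^2\le N,\qquad \Big\|\sum_\bi c_\bi A_\bi\Big\|\le\|c\|\quad\text{for all coefficients }c.
\end{equation}
The case $m=1$ shows that $A(w)$ is a contraction.

For (a), the words outside $\mathcal G$ contribute a matrix of norm at most $\sqrt{\Prob(\bi\notin\mathcal G)}$, by \eqref{eq.words}. The other words contribute $\sum_U(\prod_{i\in U}\sigma_i)B_U$, where $B_U=\sum_{\bi\in\mathcal G,\,O(\bi)=U}u_\bi A_\bi$. The products of signs are orthonormal. So the expected squared Frobenius norm of this contribution is
\[
\sum_U\|B_U\|_F^2\le\sum_U\Prob(\bi\in\mathcal G,\ O(\bi)=U)\sum_{O(\bi)=U}\|A_\bi\|_F^2 .
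\]
Together with \eqref{eq.words}, this proves (a).

For (b), let $\Sigma=\E\,w^{\otimes m}(w^{\otimes m})^T$. Bounding each entry of $A(w)^m$ separately and using \eqref{eq.words}, we get $\E\|A(w)^m\|_F^2\le N\|\Sigma\|$. If $w'$ is an independent copy of $w$, then
\[
\|\Sigma\|^2\le\|\Sigma\|_F^2=\E(w^Tw')^{2m}=\prod_{j=0}^{m-1}\frac{1+2j}{n+2j}\le\binom{n+m}m^{-1/4}.
\]
The last step uses $\frac{n+2j}{1+2j}\ge1+\frac n{4(j+1)}\ge\big(1+\frac n{j+1}\big)^{1/4}$.
\end{proof}

We can now determine the least order for every ratio.

\begin{theorem}\label{thm.main}
Let $k\ge1$ and $\gamma_{k-1}<\gamma\le\gamma_k$. For every $n\ge2$,
\begin{equation}\label{eq.main}
\Big(\frac{\gamma-\gamma_{k-1}}2-\frac k{\sqrt{2n}}\Big)_+^2\;\frac{n^k}{k!}\ \le\ N(n,\gamma)\ \le\ \binom{n+k}k .
\end{equation}
Moreover, $N(n,\gamma_k)=(1+o(1))\,n^k/k!$ as $n\to\infty$ with $k$ fixed.
\end{theorem}
\begin{proof}
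The upper bound is Theorem~\ref{thm.upper}. Take a model of order $N=N(n,\gamma)$ and the matrices of Corollary~\ref{cor.structure}. Let $w$ be uniform on $\{\pm n^{-1/2}\}^n$. Apply Lemma~\ref{lem.count}(a), taking for $\mathcal G$ the words with distinct letters. This gives
\begin{equation}\label{eq.cube}
\E\|A(w)^m\|\le\frac m{\sqrt{2n}}+\sqrt{\frac{N\,m!}{n^m}}\qquad(m\ge1).
\end{equation}
Since $A(-w)=-A(w)$, we may condition on $w_1>0$.

Let $h$ attain the minimum that defines $\gamma_{k-1}$. By Corollary~\ref{cor.structure} and Lemma~\ref{lem.shift}(a),
\[
\gamma(2-h)\le\gamma_{k-1}(2-h)+2\|A(w)^k\|.
\]
Hence $\|A(w)^k\|\ge(\gamma-\gamma_{k-1})/2$ for every $w$. Now \eqref{eq.cube} with $m=k$ proves \eqref{eq.main}.

Finally let $\gamma=\gamma_k$, and let $h$ attain the minimum that defines $\gamma_k$. Then $\max_\xi J_h(A(w),\xi)\ge\Lambda_k(h)$ for every $w$. Since $N=O(n^k)$, \eqref{eq.cube} with $m=k+1$ shows that $\|A(w)^{k+1}\|\to0$ in probability. By Lemma~\ref{lem.shift}(b), $\|A(w)^k\|\to1$ in probability. So \eqref{eq.cube} with $m=k$ gives $\liminf_nN\,k!/n^k\ge1$.
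\end{proof}

The case $k=2$ shows that no model of order $o(n^2)$ has a fixed ratio above $1/2$, which the OHM attains. By Lemma~\ref{lem.gamma}(c), the exponent of $n$ for ratio $1-\eta$ is $(\pi+o(1))/\sqrt\eta$. The next bound also covers accuracies that depend on $n$.

\begin{theorem}\label{thm.uniform}
Let $n\ge2$, $0<\eta\le1/8$, $m=\lfloor(8\eta)^{-1/2}\rfloor$ and $k=\lceil\pi\eta^{-1/2}\rceil$. Then
\[
\frac14\binom{n+m}m^{1/8}\le N(n,1-\eta)\le\binom{n+k}k.
\]
In particular, $N(n,1-n^{-2})=2^{\Theta(n)}$ and $N(n,1)=\infty$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm.upper} and Lemma~\ref{lem.gamma}(c). Corollary~\ref{cor.structure} with $h=0$ and Lemma~\ref{lem.shift}(c) give $\|A(w)^m\|\ge1/2$ for all unit $w$ with $w_1\ne0$. Apply Lemma~\ref{lem.count}(b).
\end{proof}

\section{Lower Bounds under Weaker Requirements}\label{sec.ext}

We relax Definition~\ref{def.model} in three ways. The proofs are in Appendix~\ref{app.ext}.

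\paragraph{Convex subproblems}
Corollary~\ref{cor.structure} used the concave instances $H=-sI$. Degenerate convex problems are a main application of GHMs \cite{He23}, and one might hope that they admit small models. They do not.

\begin{theorem}\label{thm.convex}
There are absolute constants $c,\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$ and $n\ge n_0(\eta)$. If a search-free model satisfies \eqref{eq.ratio} with $\gamma=1-\eta$ for one $g\ne0$ and all $H\succeq0$, then its order is at least $n^{c/\sqrt\eta}$.
\end{theorem}

\paragraph{Definite pencils and cubic regularization}
Next we ask only for a test of whether the optimal decrease exceeds one fixed level. We also consider the cubic model, with value
$\tau_{\rm c}(H,g):=-\min_d\{q(d)+\frac23\|d\|^3\}$.

\begin{theorem}\label{thm.lmi}
Fix a unit vector $g$, and let $\psi$ be $\tau(\cdot,g)$ or $\tau_{\rm c}(\cdot,g)$. Let $G(H)$ be a Hermitian $N\times N$ matrix, affine in $H$, such that for all $H$
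\[
\psi(H)\le1\ \Longrightarrow\ G(H)\succeq0\ \Longrightarrow\ \psi(H)\le1+\eta .
\]
If $m:=\lfloor(18\eta)^{-1/2}\rfloor\ge36$ and $n>16m^2$, then $N\ge\frac1{16}\binom{n-1}{\lceil m/3\rceil}$.
\end{theorem}

This covers every Hermitian pencil $F(H)+\lambda B(H)$, affine in $H$ and with $B(H)\succ0$, whose rightmost eigenvalue lies between $\psi/(1+\eta)$ and $\psi$: take $G=F+B$. For the TRS, the exponent $\Theta(1/\sqrt\eta)$ is attained by $G=F^{(k)}+I$. With one auxiliary variable the picture changes completely, since by duality
\[
\tau(H,g)\le1\iff\begin{bmatrix}H+\lambda I&g\\g^T&1-\lambda\end{bmatrix}\succeq0\ \text{ for some }\lambda\ge0.
\]

\paragraph{Bounded data and absolute error}
For models that are also affine in $g$, order polynomial in $n$ and $1/\epsilon$ is impossible even with absolute error $\epsilon$ on normalized data.

\begin{theorem}\label{thm.add}
Let $F$ be Hermitian of order $N$ and jointly affine in $(H,g)$. Suppose $|\theta(F(H,g))-\tau(H,g)|\le\epsilon$ whenever $\|H\|\le1$ and $\|g\|\le1$. Then $N\ge2^{m/8-2}$ for every integer $m$ with $2\le m\le\min\{n,(56\epsilon)^{-1/3}\}$.
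\end{theorem}

\begin{remark}
All our lower bounds concern the decrease that the eigenvalue itself certifies. They do not restrict methods that compute a better step by further processing of an eigenvector, or that build the matrix nonlinearly from $H$.
\end{remark}

\section{Conclusions}

We determined the order of the smallest symmetric eigenvalue problem that approximates the TRS to a given ratio. The OHM is the first level of an optimal hierarchy, and each further threshold costs another factor of order $n$. The higher levels are too large to serve as practical solvers. Their optimality shows that the adaptivity in the GHM cannot be traded for a moderately larger matrix. Two questions remain open: whether the thresholds $\gamma_k$ are also sharp for convex subproblems, and what the correct order is in Theorem~\ref{thm.add}.

\appendix

\section{Proofs in Section~\ref{sec.model}}\label{app.basic}

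\subsection{Proof of Proposition~\ref{prop.search}}
\begin{proof}
Evaluating the Rayleigh quotient at $[\sqrt{1-\alpha}\,d;\sqrt\alpha]$ gives
\[
\theta(F_\alpha)=\sup_{d\in\R^n}\frac{-q(d)}{\alpha+(1-\alpha)\|d\|^2}\ge\tau .
\]
The optimality conditions of the TRS \cite{MS83} give $\lambda\ge0$ with $q(d)+\tau\ge\lambda(1-\|d\|^2)$ for all $d\in\R^n$. Taking $d=0$ shows that $\lambda=(1-\alpha_*)\tau$ for some $\alpha_*\in[0,1]$. Thus $-q(d)\le\tau(\alpha_*+(1-\alpha_*)\|d\|^2)$, and
\[
\theta(F_\alpha)\le\tau\max\Big\{\frac{\alpha_*}\alpha,\frac{1-\alpha_*}{1-\alpha}\Big\}.
\]
Let $m=2^{\mathcal T}-1$, and choose $j\in\{1,\dots,m\}$ with $\alpha_*\in[(j-1)/m,j/m]$. At $\alpha=j/(m+1)$ the right side is at most $(1+1/m)\tau=\tau/(1-2^{-\mathcal T})$.

It remains to minimize $\theta(F_\alpha)$ over these $m$ grid points. If $\theta(F_\alpha)=0$, we stop. Otherwise let $[v;t]$ be a unit leftmost eigenvector. The test vector $[\sqrt{(1-\alpha')/(1-\alpha)}\,v;\sqrt{\alpha'/\alpha}\,t]$ gives
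\[
\theta(F_{\alpha'})\ge\theta(F_\alpha)\Big/\Big(\frac{1-\alpha'}{1-\alpha}\|v\|^2+\frac{\alpha'}\alpha t^2\Big).
\]
The denominator is a known affine function of $\alpha'$ that equals $1$ at $\alpha$. So the grid points on one side of $\alpha$ can be discarded, and bisection needs $\mathcal T$ evaluations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.shift}}
\begin{proof}
Let $D=(I-A^*A)^{1/2}$ and $Vx=(Dx,DAx,\dots,DA^kx)$, as in the standard dilation \cite{NF70}. Write $z=(z_0,\dots,z_k)=V\xi$. Repeated use of $\ip xy=\ip{Dx}{Dy}+\ip{Ax}{Ay}$ gives $V^*V=I-(A^{k+1})^*A^{k+1}$ and
\[
\|A\xi\|^2\ge\sum_{j=1}^k\|z_j\|^2,\qquad
\ip\xi{A\xi}=\sum_{j=0}^{k-1}\ip{z_j}{z_{j+1}}+\ip{A^k\xi}{A^{k+1}\xi}.
\]
Therefore
\begin{equation}\label{eq.dilate}
J_h(A,\xi)\le z^*\big((S+S^T-hS^TS)\otimes I\big)z+2\|A^{k+1}\|.
\end{equation}
Since $\|z\|\le1$ and $\Lambda_k(h)\ge0$, part (a) follows.

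For (b), the matrix $S+S^T-hS^TS$ is irreducible and tridiagonal. Its top eigenvalue is positive and simple, with a positive unit eigenvector $p$. By \eqref{eq.dilate}, $z=p\otimes u+o(1)$ for some unit vectors $u$. We also have $V^*V=I+o(1)$ and $VA=(S\otimes I)V+o(1)$ in spectral norm. Since $p_k\ne0$, the vectors $p,Sp,\dots,S^kp$ form a basis. So $e_k=\chi(S)p$ for a polynomial $\chi$ that depends only on $k$ and $h$. The vector $\zeta=\chi(A)\xi$ then satisfies
\[
V\zeta=e_k\otimes u+o(1),\qquad VA^k\zeta=e_0\otimes u+o(1).
\]
Hence $\|\zeta\|\to1$ and $\|A^k\zeta\|\to1$.

For (c), we have $\|A\xi-\xi\|^2\le2-J_0(A,\xi)\le1/(4m^2)$. Thus $\|A^m\xi-\xi\|\le m\|A\xi-\xi\|\le1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.gamma}}
\begin{proof}
Put $c=\cos(\pi/(k+2))$. The top eigenvalue of $S+S^T$ is $2c$, with unit eigenvector $p_j=\sqrt{2/(k+2)}\,\sin((j+1)\pi/(k+2))$. In particular $\gamma_k\le c$.

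(a) The case $b=0$ is immediate, so assume $b=1$ and write $h=a$. For $h\le1$ we have $2s-hs^2\le2-h$. If $0\le h\le1$, the claim is then the definition of $\gamma_k$. If $h<0$, note that $p_0^2=\frac{2(1+c)}{k+2}(1-c)\le1-c$, so
\[
\Lambda_k(h)\ge2c-h(1-p_0^2)\ge c(2-h).
\]
If $h>1$, Lemma~\ref{lem.shift}(a) with $A=S/h$ gives $\Lambda_k(h)\ge\Lambda_k(1)/h\ge\gamma_k/h$, while $2s-hs^2\le1/h$.

(b) For $0<\omega\le\pi/(k+2)$, set $h(\omega)=\sin((k+2)\omega)/\sin((k+1)\omega)$. The positive vector $(\sin((k+1-j)\omega))_{j=0}^k$ is an eigenvector of $S+S^T-h(\omega)S^TS$. By the Perron--Frobenius theorem it belongs to the top eigenvalue, so
\[
\Lambda_k(h(\omega))=\frac{\sin(k\omega)}{\sin((k+1)\omega)}=2\cos\omega-h(\omega).
\]
The range of $h(\omega)$ contains $[0,1]$, and $\Lambda_k(h)\ge\gamma_k(2-h)$ for every $h$ by (a). Hence $1/\gamma_k$ is the maximum of $(2-h(\omega))/\Lambda_k(h(\omega))$, which is the stated formula.

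(c) Strict interlacing gives $\Lambda_{k-1}(h)<\Lambda_k(h)$, so $\gamma_{k-1}<\gamma_k$. On $[0,1]$ we have $\Lambda_k(h)\ge2c-h$, so $1-\gamma_k\le2(1-c)\le\pi^2/(k+2)^2$. Finally, taking $\omega=t\pi/(k+2)$ in (b) gives $\liminf_k k^2(1-\gamma_k)\ge t^2\pi^2$ for each fixed $t\in(0,1)$.
\end{proof}

\section{Proofs in Section~\ref{sec.ext}}\label{app.ext}

\subsection{Proof of Theorem~\ref{thm.convex}}
\begin{proof}
Take $g=-e_1$ and $\eta\le1/10$. The derivation of \eqref{eq.hyp} used only $H\succeq0$, so Lemma~\ref{lem.factor} applies. We no longer know that $T:=\sum_iA_i^*A_i$ satisfies $T\preceq I$, and we prove an averaged substitute. Constants in $O(\cdot)$ are absolute.

\textbf{Step 1: convex test problems.}
Let $w=(1,\sigma_2,\dots,\sigma_n)/\sqrt n$ with independent uniform signs. For $0\le\lambda\le1/2$, let
\[
H=w_1\big(L_w+w_1^{-2}e_1e_1^T-\lambda I\big).
\]
With $s=d_1/w_1$ we have $d^TL_wd=\|d-sw\|^2$ and $\|d\|^2\le2\|d-sw\|^2+2s^2$. Hence $H\succeq0$. Moreover
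\[
q(d)/w_1+1+\lambda=\|d-sw\|^2+(s-1)^2+\lambda(1-\|d\|^2),
\]
so $\tau=(1+\lambda)w_1$. Put $B=A_1/w_1$ and
\[
R=F_0/w_1+B^*B+I\succeq(B-I)^*(B-I),\qquad
Q_w=R+\sum_i(A_i-w_iB)^*(A_i-w_iB).
\]
The matrices $B$ and $R$ do not depend on the signs, and $(F_0+\Phi(H)+\tau I)/w_1=Q_w+\lambda(I-T)$. Apply \eqref{eq.ratio} with $\lambda=1/2$ and with $\lambda=1/4$. We obtain unit vectors $\xi_w$ with
\begin{equation}\label{eq.eig}
Q_w+\tfrac12(I-T)\succeq0,\qquad
\big(Q_w+\tfrac14(I-T)\big)\xi_w=\mu_w\xi_w,\qquad 0\le\mu_w\le\tfrac54\eta.
\end{equation}
Subtracting the first matrix from twice the second leaves $Q_w$. It follows that
\begin{equation}\label{eq.small}
\xi_w^*Q_w\xi_w\le\tfrac52\eta,\qquad \xi_w^*T\xi_w\le1+5\eta,\qquad
\sum_i\|A_i\xi_w-w_i\xi_w\|^2\le2\,\xi_w^*Q_w\xi_w\le5\eta.
\end{equation}

\textbf{Step 2: the diagonal of $T$ is close to one on average.}
Choose an orthonormal basis in which $\E\,\xi_w\xi_w^*$ is diagonal, with entries $\rho_a$. We have $Q_w\preceq Z:=2T+4I+5R$, where $Z$ does not depend on $w$. By \eqref{eq.small}, $\xi_w^*Z\xi_w\le9$. Let $D$ be any diagonal matrix of signs. Then $D\xi_w$ and $\xi_w$ have the same second moment matrix, so
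\[
\E\ip{D\xi_w}{Q_wD\xi_w}\le\E\,\xi_w^*Z\xi_w\le9.
\]
By Cauchy--Schwarz and \eqref{eq.small}, $|\E\ip{D\xi_w}{Q_w\xi_w}|=O(\sqrt\eta)$. Take the inner product of the eigenvalue equation in \eqref{eq.eig} with $D\xi_w$ and average. Choosing $D_{aa}$ to be the sign of $1-T_{aa}$ gives
\begin{equation}\label{eq.diag}
\sum_a\rho_a|1-T_{aa}|=O(\sqrt\eta).
\end{equation}

\textbf{Step 3: an almost stationary distribution.}
For $\rho_a>0$, the functions $f_a(w)=(\xi_w)_a/\sqrt{\rho_a}$ are orthonormal. On these indices define
\[
W_{ab}=\sum_i\big|\E\,w_if_a\overline{f_b}\big|^2.
\]
The matrix $W$ is symmetric and nonnegative. Its row sums are at most $1$ by Bessel's inequality. The coefficient of $(A_i\xi_w)_{i=1}^n$ along $f_b$ is a vector of squared norm $\rho_bT_{bb}$. The coefficient of $(w_i\xi_w)_{i=1}^n$ along $f_b$ has squared norm $(W\rho)_b$. Bessel's inequality and \eqref{eq.small} therefore give
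\[
\sum_b\Big(\sqrt{\rho_bT_{bb}}-\sqrt{(W\rho)_b}\Big)^2\le5\eta .
\]
By Cauchy--Schwarz and \eqref{eq.diag}, $\|W\rho-\rho\|_1=O(\sqrt\eta)$.

Delete from $W$ and $\rho$ the indices with $\rho_a<\sqrt\eta/N$. Their total mass is at most $\sqrt\eta$, so the last estimate persists and $\|\rho\|_1\ge1-\sqrt\eta$. The matrix $W$ does not increase the $\ell_1$ norm. Hence, for small absolute constants $c_1,\eta_0>0$ and $m=\lfloor c_1/\sqrt\eta\rfloor\ge1$,
\begin{equation}\label{eq.walk}
\tfrac12\le\|W^m\rho\|_1\le\sqrt N\,\|W\|^m .
\end{equation}

\textbf{Step 4: the spectral norm of $W$ is small.}
Let $p$ be a unit Perron vector of $W$, and let $w'$ be an independent copy of $w$. The kernel $\mathcal K(w,w')=\sum_ap_af_a(w)\overline{f_a(w')}$ satisfies
\[
\E|\mathcal K|^2=1,\qquad \E\big[|\mathcal K|^2\,w^Tw'\big]=p^TWp=\|W\|,\qquad
|\mathcal K|\le\max_a\rho_a^{-1}\le N/\sqrt\eta .
\]
Hoeffding's inequality gives $\Prob(w^Tw'>n^{-1}+n^{-1/4})\le e^{-\sqrt n/2}$. Thus
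\[
\|W\|\le n^{-1}+n^{-1/4}+N^2\eta^{-1}e^{-\sqrt n/2}.
\]
We may assume $N\le n^m$. Then $\|W\|\le2n^{-1/4}$ for large $n$, and \eqref{eq.walk} gives $N\ge\frac14(\sqrt n/4)^m$. This is at least $n^{m/4}$ for $n\ge n_0(\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lmi}}
\begin{proof}
Take $g=-e_1$. Substitute $H=K-I$ for the TRS, and $H=\frac13K+e_1e_1^T-\frac{11}9I$ for the cubic model. Write $G(H)=F_0+\Phi(K)$, and call $K$ \emph{feasible} if this matrix is positive semidefinite. We claim:
\begin{enumerate}[(i)]
\item if $d^TKd\ge2|d_1|\,\|d\|$ for all $d$, then $K$ is feasible;
\item if $K$ is feasible, then $w^TKw\ge\frac43-3\eta$ for every unit $w$ with $w_1=\frac23$.
\end{enumerate}
For (i), put $s=\|d\|$ and $p=|d_1|\le s$. In the two cases we have, respectively,
\[
q(d)+1\ge(1-s)(1+s-2p),\qquad
q(d)+\tfrac23s^3+1\ge\big(p+\tfrac s3-1\big)^2+\tfrac23s(s-1)^2 .
\]
The first bound is nonnegative for $s\le1$, and the second for all $s\ge0$. So $\psi(H)\le1$. For (ii), evaluate the objective at $d=w$ and use $\psi(H)\le1+\eta$.

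Applying (i) to $K=2I+sP$ with $s\to\infty$ shows that $\Phi(P)\succeq0$ for $P\succeq0$. Hence every $\Phi(K)$ vanishes on $\ker\Phi(I)$. Also $\Phi(I)\ne0$, since some $K$ are feasible and some are not. Split the space into $\ker\Phi(I)$ and its orthogonal complement. Only the diagonal block on the complement depends on $K$. Because some $K$ is feasible, we may eliminate the constant block by a generalized Schur complement. After a congruence, we may therefore assume $\Phi(I)=I$. These operations preserve the feasible set and do not increase $N$.

By (i), the matrix $K=he_1e_1^T+h^{-1}I$ is feasible for every $h>0$. So \eqref{eq.hyp} holds, and Lemma~\ref{lem.factor} gives $\sum_iA_i^*A_i=I$. Let $w$ be a unit vector with $w_1=\frac23$. By (ii), $\mu I+ML_w$ is infeasible for every $\mu<\frac43-3\eta$. Thus
\[
\lambda_1\big(F_0+\Phi(ML_w)\big)\le-\big(2-\tfrac92\eta\big)w_1 .
\]
Lemmas~\ref{lem.test} and \ref{lem.shift}(c) give $\|A(w)^m\|\ge1/2$ for all unit $w$ with $|w_1|=\frac23$.

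Apply Lemma~\ref{lem.count}(a) with $u_1^2=\frac49$ and $u_i^2=\frac5{9(n-1)}$ for $i\ge2$. Let $\mathcal G$ consist of the words whose letters other than $1$ are distinct and number at least $m/3$. By Hoeffding's inequality and a union bound,
\[
\Prob(\bi\notin\mathcal G)\le e^{-8m/81}+\frac{m^2}{2(n-1)}\le\frac1{16}.
\]
For $\bi\in\mathcal G$, the size of $O(\bi)\setminus\{1\}$ lies between $m/3$ and $m\le(n-1)/2$. By symmetry among the letters $2,\dots,n$, we get $\Prob(\bi\in\mathcal G,\,O(\bi)=U)\le\binom{n-1}{\lceil m/3\rceil}^{-1}$ for every $U$. Hence $\frac12\le\frac14+\big(N/\binom{n-1}{\lceil m/3\rceil}\big)^{1/2}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.add}}
\begin{proof}
Write $F(H,g)=E-\epsilon I+\Phi(H)-Y(g)$ with $\Phi$ and $Y$ linear. The instance $(0,0)$ gives $E\succeq0$. Since $\tau$ is positively homogeneous,
\begin{equation}\label{eq.scaled}
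rE+\Phi(H)-Y(g)+\tau(H,g)I\succeq0\qquad\text{whenever }r\ge\max\{\|H\|,\|g\|\}.
\end{equation}
Put $X_i=\Phi(e_ie_i^T)+E$ for $i\le m$, and $C=I+(m+1)E$. Apply \eqref{eq.scaled} to $(e_ie_i^T,ye_i)$ with $r=1+y^2$, where $\tau\le y^2$. Apply it also to $(-\sum_{i\le m}e_ie_i^T,0)$ with $r=1$. This gives
\[
X_i-yY(e_i)+y^2C\succeq0\quad(y\in\R),\qquad \sum_{i\le m}X_i\preceq C .
\]
By the Fej\'er--Riesz theorem, there are matrices $A_1,\dots,A_m$ with
\[
C^{-1/2}\big(X_i-yY(e_i)+y^2C\big)C^{-1/2}=(A_i-yI)^*(A_i-yI).
\]
They satisfy $\sum_{i\le m}A_i^*A_i\preceq I$.

Let $w$ be a unit vector supported on the first $m$ coordinates. Since $\tau(0,w/2)=1$, some unit $z$ has $\frac12z^*Y(w)z-z^*Ez\ge1-2\epsilon$. By \eqref{eq.scaled} at $(0,w)$, we also have $z^*Y(w)z\le2+z^*Ez$. Hence $z^*Ez\le4\epsilon$. For $\xi=C^{1/2}z/\|C^{1/2}z\|$ we obtain
\[
J_0(A(w),\xi)=\frac{z^*Y(w)z}{z^*Cz}\ge\frac{2(1-2\epsilon)}{1+4(m+1)\epsilon}\ge2-14m\epsilon\ge2-\frac1{4m^2}.
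\]
Lemma~\ref{lem.shift}(c) gives $\|A(w)^m\|\ge1/2$. Lemma~\ref{lem.count}(b) in dimension $m$ then gives $N\ge\frac14\binom{2m}m^{1/8}\ge2^{m/8-2}$.
\end{proof}

\end{document}
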